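# Optimal Guaranteed Performance of Lipschitz Attitude Filters on the Special Orthogonal Group SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a set of initial errors an attitude filter can keep within a prescribed performance bound, when its correction has a given Lipschitz sensitivity to the measurement in the Euclidean distance. For memoryless semi-direct filters under bounded gyro and attitude measurement errors, the largest Haar measure of this set is found exactly, for every performance function. It is attained by the passive complementary filter with a gain that depends on time only. For filters with memory, including bias estimators, and exact attitude measurements, a corresponding upper bound holds for every gyro bias and is attained when the gyro is exact. For memoryless direct filters with exact measurements, the best exponential decay rate of the fraction of uncaptured initial errors is found. This rate is set by the best observed rotation axis, whereas nonnegative scalar dynamic gains are limited by the worst observed axis.

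**Index Terms.** Nonlinear complementary filter, prescribed performance function, dynamic gain, sensitivity, isodiametric inequality, SO(3).

## I. Introduction

Attitude filters combine a rate gyro with measurements of known directions to estimate the orientation of a rigid body. With low-cost sensors, a filter should remove a large initial error quickly without reacting strongly to measurement errors. The complementary filters of Mahony, Hamel and Pflimlin [1] are the standard nonlinear solution.

These filters converge slowly from errors near 180°, and several modified corrections address this weakness [2]–[4]. Berkane and Tayebi [4] solved the bias-free constant-gain error dynamics in closed form and bounded their convergence time from below. They also showed that certain state-dependent gains converge faster and tolerate larger gyro errors, and that one singular gain is inverse optimal. These results concern particular filters. For arbitrary continuous laws, the classical result is the qualitative obstruction to global stability [5], which hybrid observers avoid by switching [6]. Local lower bounds on stabilizing gains are given in [7].

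Prescribed performance [8] requires the error to stay below a given function of time. Hashim, Brown and McIsaac [9] designed a semi-direct and a direct attitude filter to meet this requirement from almost every initial error, using unbounded dynamic gains. Their motivation is that a small constant gain violates the transient bound, while a large one amplifies noise. This raises a question: *at a given sensitivity to the measurement, which filter guarantees the prescribed performance from the most initial errors?*

Three results are proved.

1. Among memoryless semi-direct filters, the passive complementary filter with a time-scheduled gain is exactly optimal, including under bounded measurement errors. Error-dependent gains cannot enlarge the measure of the guaranteed set.
2. For filters with memory and exact attitude measurements, one scalar equation bounds this measure for every gyro bias. The bound is attained when the gyro is exact.
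3. For memoryless direct filters with exact but anisotropic measurements, changing the *direction* of the correction gives an asymptotic capture rate that no nonnegative scalar gain can reach.

The upper bounds on the guaranteed set combine a comparison of two runs of the filter with Schmidt's spherical isodiametric inequality [10], [11]. To our knowledge, no sharp bound over these classes of filters was previously known.

Section II fixes the notation. Section III defines the filters, their sensitivity and the performance requirement. Section IV states and proves the three results. Section V evaluates them for the design parameters of [9], and Section VI concludes.

## II. Math Notation

For $x\in\mathbb R^3$, $[x]_\times$ is the cross-product matrix, and $\mathbf{vex}$ is the inverse of this map. Put $\mathcal P_a(A)=\frac12(A-A^\top)$ and $m(A)=\mathbf{vex}(\mathcal P_a(A))$. For a unit vector $u$, let $\mathcal R(\theta,u)=\exp(\theta[u]_\times)$. The rotation angle of $R\in\mathbb{SO}(3)$ is $\angle R\in[0,\pi]$. Then

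$$\|R\|_I:=\tfrac14\mathrm{Tr}\{\mathbf I_3-R\}=\sin^2\tfrac{\angle R}{2},\qquad m(\mathcal R(\theta,u))=\sin\theta\,u.\tag{1}$$

The Euclidean distance between rotations is

$$d(R,R'):=\tfrac1{\sqrt2}\|R-R'\|_F=2\sqrt{\|R^\top R'\|_I}.\tag{2}$$

Since $\mathcal P_a$ is an orthogonal projection,

$$\|m(R)-m(R')\|\le d(R,R'),\qquad d(R,R^\top)=2\|m(R)\|.\tag{3}$$

Let $\nu$ be the Haar probability measure, read as outer measure when necessary. Under $\nu$, the axis is uniform and independent of the angle. The ball $\mathcal B(\alpha)=\{R:\angle R\le\alpha\}$ has measure

$$\mathcal V(\alpha)=\frac{\alpha-\sin\alpha}{\pi}.\tag{4}$$

Vectors are identified with pure quaternions. The two *lifts* of $\mathcal R(\theta,u)$ to $\mathbb S^3$ are $\pm e^{\theta u/2}$. If lifts of $R,R'$ are at spherical distance $\psi\in[0,\pi]$, then

$$d(R,R')=2\sin\psi,\qquad \angle(R^\top R')=2\min\{\psi,\pi-\psi\}.\tag{5}$$

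If $R=\mathcal R(\theta,u)$ satisfies $\dot R=[x]_\times R+R[y]_\times$ and $q$ is a continuous lift, then

$$\dot q=\tfrac12(xq+qy),\qquad \dot\theta=u^\top(x+y)\quad\text{for }0<\theta<\pi.\tag{6}$$

The isodiametric inequality [10], [11, Theorem 1.2] states that a measurable subset of $\mathbb S^3$ of diameter at most $\alpha\in(0,\pi)$ has no more volume than a cap of radius $\alpha/2$. Applying it to the closure of a set of lifts gives the following.

**Proposition 1.** *Let $\mathcal G\subseteq\mathbb{SO}(3)$ and $0<\alpha<\pi$. If one lift of each element of $\mathcal G$ can be chosen so that any two chosen lifts are within distance $\alpha$, then $\nu(\mathcal G)\le\mathcal V(\alpha)$.*

## III. Problem Formulation with Prescribed Performance

### A. Attitude Kinematics and Measurements

The attitude $R$, gyro output $\Omega_m$ and reconstructed attitude $R_y$ satisfy

$$\dot R=R[\Omega]_\times,\qquad\Omega_m=\Omega+\omega,\qquad R_y=RN^\top.\tag{7}$$

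Here $\omega$ contains both bias and noise, and $N(t)\in\mathbb{SO}(3)$. Signals are measurable and locally bounded, and differential relations hold almost everywhere. Given $\beta\ge0$ and $0\le\epsilon<\pi/2$, a disturbance $(\omega,N)$ is *admissible* if $\|\omega(t)\|\le\beta$ and $\angle N(t)\le\epsilon$ for all $t$.

The gyro record $\Omega_m$ is arbitrary but fixed, and the filter may depend on it in any way. Each $\omega$ corresponds to a true motion consistent with that record.

### B. Estimator Structure and Error Criteria

Consider the filter

$$\dot{\hat R}=\hat R[\Omega_m-U]_\times,\tag{8}$$

with error $\tilde R=R^\top\hat R$. A semi-direct filter computes the correction $U$ from the measured error $Y=R_y^\top\hat R=N\tilde R$. The *passive filter* of [1] with gain $k$ is $U=k\,m(Y)$. The error satisfies

$$\dot{\tilde R}=[\omega]_\times\tilde R-\tilde R[U]_\times+\tilde R[\Omega_m]_\times-[\Omega_m]_\times\tilde R.\tag{9}$$

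Let $\dot Q=Q[\Omega_m]_\times$ with $Q(0)=\mathbf I_3$. Replace $\tilde R,Y,N$ by $Q\tilde RQ^\top,QYQ^\top,QNQ^\top$, and replace $\omega,U$ by $Q\omega,QU$. Then (9) becomes

$$\dot{\tilde R}=[\omega]_\times\tilde R-\tilde R[U]_\times.\tag{10}$$

This substitution preserves angles, distances, admissibility and the passive filter. The proofs use (10) unless stated otherwise.

**Lemma 1.** *Let $q,q'$ be continuous lifts of solutions $\tilde R,\tilde R'$ of (10) with inputs $(\omega,U)$ and $(\omega',U')$. Where their distance $\psi$ lies in $(0,\pi)$, define the unit vector $a$ by $q\bar q'=e^{\psi a}$. There,*

$$\dot\psi\ge\tfrac12a^\top(\omega-\omega')-\tfrac12\|U-U'\|,\tag{11}$$

$$d\big(\mathcal R(n,a)\tilde R,\ \mathcal R(-n,a)\tilde R'\big)=2|\sin(\psi+n)|\quad\text{for all }n\in\mathbb R.\tag{12}$$

*Moreover, for every unit vector $u$, $\theta\in[0,\pi]$ and $\angle N\le\epsilon$,*

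$$u^\top m\big(N\mathcal R(\theta,u)\big)\ge\sigma(\theta):=\cos\epsilon\sin\theta-\sin\epsilon\,|\cos\theta|.\tag{13}$$

**Proof.** See Appendix A.

### C. Prescribed Performance and Sensitivity

A performance function is any $\xi:[0,\infty)\to(0,\infty)$ that is smaller than 1 at some time. The choice in [9] is $\xi(t)=(\xi_0-\xi_\infty)e^{-\ell t}+\xi_\infty$. The requirement $\|\tilde R(t)\|_I\le\xi(t)$ is equivalent to

$$\angle\tilde R(t)\le\rho(t):=2\arcsin\sqrt{\min\{\xi(t),1\}}\quad\text{for all }t\ge0.\tag{14}$$

Let $k(t)$ and $h(t,s)$ be nonnegative, measurable and locally bounded.

A *memoryless filter* has $U=W(t,Y)$, where $W$ is measurable in $t$, and is bounded and Lipschitz in $Y$ uniformly on bounded time intervals. It has *sensitivity $k$* if

$$\|W(t,Y)-W(t,Y')\|\le k(t)\,d(Y,Y')\quad\text{whenever }\angle Y,\angle Y'\le\rho(t)+\epsilon.\tag{15}$$

Its *guaranteed set* $\mathcal G$ consists of the initial errors from which (14) holds for every admissible disturbance.

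A *filter with memory* is a causal rule that assigns a signal $U$ to each continuous path $Y$. It has *sensitivity $(k,h)$* if, for any two paths satisfying the bound in (14),

$$\|U(t)-U'(t)\|\le k(t)\,d(Y(t),Y'(t))+\int_0^t h(t,s)\,d(Y(s),Y'(s))\,ds.\tag{16}$$

An example is $U=W(t,Y)+\hat b$ with $\dot{\hat b}=B(t,Y)$ and a fixed $\hat b(0)$. In that case $h(t,s)$ is the Lipschitz constant of $B(s,\cdot)$.

**Remark 1.** For a fixed estimate, $d(Y,Y')=d(R_y,R_y')$. Thus $k$ bounds the amplification of measurement errors into the correction. Condition (15) is imposed only on measurements that can occur while (14) holds. A filter that is aggressive at large errors and gentle at small ones is therefore charged a decreasing $k(t)$ as the bound tightens. By (3), the passive filter with gain $k(t)$ has sensitivity $k$.

## IV. Optimal Complementary Filters on SO(3) with Prescribed Performance

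### A. Memoryless Semi-direct Filters

For $\alpha\in[0,\pi]$, let $\vartheta_\alpha$ solve

$$\dot\vartheta=\beta-k(t)\max\{\sigma(\vartheta),0\},\qquad\vartheta(0)=\alpha,\tag{17}$$

and hold it at $\pi$ if it reaches $\pi$. Call $\alpha$ *feasible* if $\vartheta_\alpha(t)\le\rho(t)$ for all $t$. The solution is monotone and continuous in $\alpha$. Hence the feasible values, if any, form an interval $[0,\alpha^*]$ with $\alpha^*<\pi$. If there are none, put $\alpha^*=0$.

With $\vartheta^*=\vartheta_{\alpha^*}$, consider the filter

$$W=\kappa(t)\,m(Y),\qquad\kappa(t)=\begin{cases}k(t),&\epsilon\le\vartheta^*(t)\le\pi-\epsilon,\\0,&\text{otherwise.}\end{cases}\tag{18}$$

**Theorem 1.** *Every memoryless filter of sensitivity $k$ satisfies*

$$\nu(\mathcal G)\le\frac{\alpha^*-\sin\alpha^*}{\pi},\tag{19}$$

*and the filter (18) attains equality. One has $\kappa\equiv k$ if $\epsilon=0$, or if $\alpha^*\ge\epsilon$ and $\liminf_{t\to\infty}\rho(t)<\pi-\epsilon$.*

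The competing filter need not be symmetric, of gradient type, or directed along the error axis. In the last two cases, the optimal filter does not depend on $\xi$, $\beta$ or $\epsilon$.

**Proof.** Fix $\alpha\in(\alpha^*,\pi)$ and write $\vartheta=\vartheta_\alpha$. Choose $T$ with $\vartheta(T)>\rho(T)$. Since $\rho(T)<\pi$, the lifts of $\mathcal B(\rho(T))$ form two disjoint closed caps $\pm\mathcal C$, each of diameter $\rho(T)$.

*Step 1: choice of lifts.* For each initial error in $\mathcal G$, choose the lift whose undisturbed trajectory lies in $\mathcal C$ at time $T$. This lift also ends in $\mathcal C$ under every admissible disturbance. To see this, switch the disturbance off at a time $s\in[0,T]$. The endpoint $q(T)$ depends continuously on $s$, always lies in $\mathcal C\cup(-\mathcal C)$, and lies in $\mathcal C$ for $s=0$.

*Step 2: two runs.* Suppose two chosen lifts are at distance $\psi(0)>\alpha$. They represent different rotations, so $\psi(0)<\pi$. Define

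$$n(t)=\begin{cases}-\min\{\epsilon,\vartheta(t)\},&\vartheta(t)\le\pi/2,\\ \min\{\epsilon,\pi-\vartheta(t)\},&\vartheta(t)>\pi/2.\end{cases}$$

Then $\sin(\vartheta+n)=\max\{\sigma(\vartheta),0\}$. With $a$ as in Lemma 1, drive the two runs by

$$\omega=-\omega'=\beta a,\qquad N=\mathcal R(n,a),\qquad N'=\mathcal R(-n,a).$$

The vector $a$ is a smooth function of $(q,q')$ on $\{0<\psi<\pi\}$. The coupled system therefore has a solution up to the first time $t_1\le\infty$ at which $\psi\in\{0,\pi\}$. After $t_1$, leave both runs undisturbed.

The resulting disturbances are admissible, so both runs satisfy (14) and condition (15) applies. By (11) and (12), for $t<t_1$,

$$\dot\psi\ge\beta-k(t)|\sin(\psi+n(t))|.$$

The function $\vartheta$ satisfies the reverse inequality, and the right side is Lipschitz in $\psi$. Scalar comparison gives

$$\psi(t)\ge\vartheta(t)\ge\alpha\exp\Big(-\int_0^tk\Big)>0\qquad(t<t_1).$$

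If $t_1\le T$, it follows that $\psi(t_1)=\pi$. The two rotations then coincide and receive the same inputs, so $\psi(T)=\pi$. In either case $\psi(T)\ge\vartheta(T)>\rho(T)$. This is impossible, because both lifts end in $\mathcal C$.

Thus any two chosen lifts are within distance $\alpha$. Proposition 1 gives $\nu(\mathcal G)\le\mathcal V(\alpha)$, and letting $\alpha\downarrow\alpha^*$ proves (19).

*Step 3: attainment.* Assume $\alpha^*>0$, since otherwise equality is automatic. For the filter (18), equations (6) and (13) show that $\theta=\angle\tilde R$ satisfies

$$\dot\theta\le\beta-\kappa(t)\sigma(\theta).$$

This also holds almost everywhere on $\{\theta\in\{0,\pi\}\}$, where $\dot\theta=0$ and $\sigma(\theta)\le0$. Until it reaches $\pi$, the function $\vartheta^*$ satisfies the corresponding equation. Hence $\theta(0)\le\alpha^*$ implies $\theta\le\vartheta^*\le\rho$, and $\mathcal B(\alpha^*)\subseteq\mathcal G$.

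Finally, $\vartheta^*$ is nondecreasing outside $(\epsilon,\pi-\epsilon)$. It cannot cross $\epsilon$ downward, and it cannot return after exceeding $\pi-\epsilon$. This proves the last assertion. ∎

**Corollary 1.** *Let $\beta=\epsilon=0$ and $K(t)=\int_0^tk$.*

*(i) The optimal radius is given by*

$$\tan\frac{\alpha^*}{2}=\inf_{t:\ \xi(t)<1}e^{K(t)}\sqrt{\frac{\xi(t)}{1-\xi(t)}}.\tag{20}$$

*(ii) Let $\tilde R(0)$ be Haar distributed. Among memoryless filters satisfying (15) on all of $\mathbb{SO}(3)$, the passive filter with gain $k$ maximizes $\mathbb P\{\|\tilde R(t)\|_I\le x\}$ for all $t\ge0$ and $x\in(0,1)$ simultaneously. Every such filter obeys*

$$\mathbb E\,\|\tilde R(t)\|_I\ge1-\frac1{(1+e^{-K(t)})^2},\tag{21}$$

*with equality for the passive filter.*

*(iii) In (ii), let $k>0$ be constant and let $W$ be time-invariant with $W(\mathbf I_3)=0$. Unless $W=k\,m$, inequality (21) is strict for all sufficiently small $t>0$.*

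**Proof.** Equation (17) gives $\tan(\vartheta/2)=e^{-K(t)}\tan(\alpha/2)$, which proves (i).

For (ii), apply Theorem 1 with $\xi=x$ at time $t$ and $\xi=1$ at all other times. The variable $r=\tan(\angle\tilde R(0)/2)$ has density $4r^2/(\pi(1+r^2)^2)$. For the passive filter, therefore,

$$1-\mathbb E\|\tilde R(t)\|_I=\frac4\pi\int_0^\infty\frac{r^2\,dr}{(1+r^2)^2(1+e^{-2K}r^2)}=\frac1{(1+e^{-K})^2}.$$

Part (iii) is proved in Appendix C. ∎

**Remark 2 (Effect of measurement errors).** Let $k$ be constant with $\beta<k\cos\epsilon$, and put $\gamma=\epsilon+\arcsin(\beta/k)$. The solution of (17) from $0$ tends to $\gamma$, and $\pi-\gamma$ is an equilibrium. Thus $\nu(\mathcal G)>0$ requires $\liminf\rho\ge\gamma$. If $\inf\rho<\pi-\gamma$, every memoryless filter of sensitivity $k$ loses at least the fraction $(\gamma+\sin\gamma)/\pi$ of initial errors.

**Remark 3 (Choice of distance).** One could limit only the derivative of $W$, by replacing $d(Y,Y')$ in (15) with the larger distance $\angle(Y^\top Y')$. For $\beta=\epsilon=0$ and constant $k>0$, Steps 1 and 2 then apply with $\dot\vartheta=-k\min\{\vartheta,\pi-\vartheta\}$, by (5). Travel times for this equation and for (17) differ by at most

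$$\frac2k\int_0^{\pi/2}\Big(\frac1{\sin x}-\frac1x\Big)dx=\frac2k\ln\frac4\pi<\frac{0.49}{k}.$$

If the performance bound is delayed by this time, the passive filter does at least as well as every filter in the larger class does without the delay.

### B. Semi-direct Filters with Memory

In this subsection $N=\mathbf I_3$, and $\omega$ is any fixed gyro error, such as a constant bias. Let $\mathcal G_\omega$ be the set of initial errors from which there is a solution satisfying (14). Redefine $\vartheta_\alpha$ as the solution of

$$\dot\vartheta(t)=-k(t)\sin\vartheta(t)-\int_0^th(t,s)\sin\vartheta(s)\,ds,\qquad\vartheta(0)=\alpha,\tag{22}$$

held at $0$ from its first zero onward. It is nonincreasing in time. By continuous dependence, the feasible values of $\alpha$ form a closed set that contains $0$ but not $\pi$. Let $\alpha^*$ be its maximum, and put $\vartheta^*=\vartheta_{\alpha^*}$.

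Ordinary scalar comparison does not apply to (22), because a larger past error can produce a larger present correction. Part (i) of the next lemma replaces it. It is a nonlinear comparison of the type introduced by Myshkis for linear delay equations; see [12].

**Lemma 2.**

*(i) Let $\psi:[0,\infty)\to[0,\pi]$ be locally absolutely continuous, with $\psi(0)\ge\alpha$ for some $\alpha\in(0,\pi)$. If*

$$\dot\psi(t)\ge-k(t)\sin\psi(t)-\int_0^th(t,s)\sin\psi(s)\,ds,\tag{23}$$

*then $\psi\ge\vartheta_\alpha$.*

*(ii) For $0<c<\pi$, the map*

$$F_c(\mathcal R(\theta,u))=\min\Big\{\sin\theta,\ \frac{\sin c}{c}\min\{\theta,c\}\Big\}u,\qquad0\le\theta\le\pi,$$

*satisfies $\|F_c(Y)-F_c(Y')\|\le d(Y,Y')$.*

**Proof.** See Appendix B.

In the original coordinates, consider the correction

$$U(t)=k(t)F_{\vartheta^*(t)}(Y(t))+\int_0^th(t,s)\,Q(t)^\top Q(s)\,F_{\vartheta^*(s)}(Y(s))\,ds\tag{24}$$

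while $\vartheta^*(t)>0$, and $U=0$ afterward.

**Theorem 2.** *Let the attitude measurements be exact, and define $\alpha^*$ by (22).*

*(i) Every filter of sensitivity $(k,h)$ satisfies $\nu(\mathcal G_\omega)\le\mathcal V(\alpha^*)$, for every motion and every gyro error $\omega$.*

*(ii) The filter (24) has sensitivity $(k,h)$. If $\omega=0$, it attains equality for every motion.*

*(iii) Let $k,h>0$ be constant, with $\pi h\le k^2$ and $\inf\rho\ge\arcsin(\pi h/k^2)$. For a body at rest and $\omega=0$, equality is also attained by the passive filter with bias estimation,*

$$U=k\,m(Y)+\hat b,\qquad\dot{\hat b}=h\,m(Y),\qquad\hat b(0)=0.\tag{25}$$

Since $\alpha^*<\pi$, no filter of locally bounded sensitivity meets (14) from almost every initial error. Unbounded sensitivity, as in [9], is necessary for that guarantee.

**Proof.** (i) Choose $\alpha$, $T$ and $\mathcal C$ as in Theorem 1. For each element of $\mathcal G_\omega$, take a solution satisfying (14) and lift it so that it lies in $\mathcal C$ at time $T$.

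The distance $\psi$ between any two such lifts satisfies (23), by (5), (11) and (16). On $\{\psi\in\{0,\pi\}\}$ this holds because $\dot\psi=0$ almost everywhere. If $\psi(0)>\alpha$, Lemma 2(i) gives $\psi(T)>\rho(T)$, a contradiction. Apply Proposition 1 and let $\alpha\downarrow\alpha^*$.

(ii) The sensitivity follows from Lemma 2(ii). Since $F_c(QYQ^\top)=QF_c(Y)$, the factors $Q$ disappear in the coordinates (10). For $0\le\lambda\le1$, concavity of the sine gives

$$F_c(\mathcal R(\lambda c,u))=\lambda\sin c\;u.$$

Hence $\tilde R(t)=\mathcal R(\lambda\vartheta^*(t),u)$ solves the closed loop and satisfies (14). Therefore $\mathcal B(\alpha^*)\subseteq\mathcal G_0$.

(iii) Start from $\mathcal R(\alpha,u)$ with $0<\alpha\le\alpha^*$. Then $\tilde R=\mathcal R(\theta,u)$ and $\hat b=zu$, where $\theta$ is now a signed angle and

$$\dot\theta=-k\sin\theta-z,\qquad\dot z=h\sin\theta.$$

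Until its first zero $t_0$, one has $\theta=\vartheta_\alpha\le\vartheta^*\le\rho$, by Lemma 2(i). If $t_0<\infty$, then

$$\alpha=\int_0^{t_0}(k\sin\theta+z)\,dt\ge\frac kh z(t_0).$$

The energy $h(1-\cos\theta)+z^2/2$ has derivative $-hk\sin^2\theta\le0$. Thus $|z|\le z(t_0)<\pi h/k$ after $t_0$. At $|\theta|=\arcsin(\pi h/k^2)$, the derivative of $|\theta|$ would be negative. So $|\theta|$ stays below this value, and (14) holds for all time. ∎

### C. Direct Filters

All measurements are exact in this subsection. Let $v_i$ be finitely many inertial unit vectors, not all collinear, with body-frame measurements $v_i^{\mathcal B}=R^\top v_i$. As in [9], choose weights $s_i>0$ with $\sum s_i=3$, and put

$$M=\sum s_iv_iv_i^\top,\qquad\bar M=3\mathbf I_3-M,\qquad\mu(u)=\sqrt{\tfrac12u^\top\bar Mu}.$$

The matrix $\bar M$ is positive definite. Let $\underline\mu$ and $\bar\mu$ be the minimum and maximum of $\mu$ on unit vectors. They correspond to the worst and best observed axes, and they coincide only for $M=\mathbf I_3$.

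The error $E=\hat RR^\top$ has the same angle as $\tilde R$. It is determined by the available vectors $\hat Rv_i^{\mathcal B}=Ev_i$. A *direct filter* has $U=\hat R^\top w(t,E)$, with $w$ as regular as $W$ above, so that

$$\dot E=-[w(t,E)]_\times E.\tag{26}$$

It has constant sensitivity $k>0$ to the vector measurements if, for all $E,E'$,

$$\|w(t,E)-w(t,E')\|\le k\,d_M(E,E'),\qquad d_M(E,E')^2:=\tfrac12\sum s_i\|(E-E')v_i\|^2.\tag{27}$$

For unit $u$, the identity $\sum s_i\|u\times v_i\|^2=u^\top\bar Mu$ gives

$$d_M\big(E,E\mathcal R(\theta,u)\big)=2\sin(\theta/2)\,\mu(u).\tag{28}$$

Fix a target angle $\rho\in(0,\pi)$. Let $p(T)$ be the measure of the initial errors for which $\angle E(t)>\rho$ at some $t\ge T$. Below, $c$ and $C$ denote positive constants independent of $T$.

**Theorem 3.** *Consider direct filters satisfying (27), with exact measurements.*

*(i) Every such filter has $p(T)\ge ce^{-k\bar\mu T}$.*

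*(ii) For every $0<\Lambda<k\bar\mu$, some time-invariant filter in this class has $p(T)\le Ce^{-\Lambda T}$ and converges from every initial error of angle less than $\pi$.*

*(iii) Suppose $w=g(t,E)\sum\frac{s_i}{2}\,v_i\times Ev_i$ with a scalar gain $g\ge0$. Then $p(T)\ge ce^{-\Lambda T}$ for every $\Lambda>k\underline\mu$, with $c$ depending on $\Lambda$.*

Part (iii) covers the usual correction direction, used in [1], [4] and [9], with any nonnegative dynamic gain satisfying (27). The filter in (ii) instead turns the error axis toward the best observed direction. The theorem concerns the exponent only, and $C$ may be large.

**Proof.** For any $3\times3$ matrix $A$, define

$$w_A(\mathcal R(\theta,u))=\sin\theta\,Au+(1-\cos\theta)\,u\times Au.$$

This is a quadratic form in the quaternion, so it is smooth on $\mathbb{SO}(3)$. Expanding $E=\mathcal R(\theta,u)$ gives $\sum\frac{s_i}2v_i\times Ev_i=m(EM)=w_{\bar M/2}(E)$.

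For the Rodrigues vector $r=\tan(\theta/2)u$, equation (26) and the definition of $w_A$ read

$$\dot r=-\tfrac12(\mathbf I_3-[r]_\times+rr^\top)w,\qquad w_A=\frac{2(\mathbf I_3+[r]_\times)Ar}{1+\|r\|^2}.$$

Since $(\mathbf I_3-[r]_\times+rr^\top)(\mathbf I_3+[r]_\times)=(1+\|r\|^2)\mathbf I_3$, the term $w_A$ contributes $-Ar$ to $\dot r$. For symmetric $A$, this is the linearization in [4]. A term parallel to $u$ contributes a multiple of $r$.

(i) The matrix $E^\top$ satisfies (10) with $\omega=0$ and correction $-w$. By (28), this correction has sensitivity $k\bar\mu$. Theorem 1 and (20) give

$$p(T)\ge\frac{\pi-\alpha^*}{\pi}=\frac2\pi\arctan\Big(e^{-k\bar\mu T}\cot\frac\rho2\Big).$$

(ii) Write $\Lambda=(1-\delta)^2k\bar\mu$ with $0<\delta<1$. Choose an orthonormal basis with $\mu(e_1)=\bar\mu$, and define $J$ by $Je_1=0$, $Je_2=e_1$, $Je_3=e_2$. For $0<\eta<\pi/4$, set

$$\chi(u)=(2u^\top\bar M^{-1}u)^{-1/2},\qquad f(\phi)=\max\{0,\min\{\phi,2\eta-\phi\}\},$$

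$$\zeta(\mathcal R(\theta,u))=\chi(u)f(\pi-\theta)\,u,\qquad w=\eta\,w_{\mathbf I_3-J}+(1-\delta)k\,\zeta.\tag{29}$$

The map $\zeta$ is continuous, vanishes at half turns, and satisfies $\|\zeta\|\le\bar\mu\eta$. Also $\chi(\pm e_1)=\bar\mu$.

*Sensitivity.* Follow the curve $E\mathcal R(s,x)$, where $x$ is a unit vector and $0\le s\le l\le\pi$. Where $\zeta\ne0$, one has $d\theta/ds=u^\top x$ and $\|du/ds\|\le1$. The Cauchy–Schwarz inequality gives $\chi(u)|u^\top x|\le\mu(x)$. Since $|f'|\le1$ and $f\le\eta$, there is a constant $C_M$, depending only on $M$, such that

$$\|\zeta(E)-\zeta(E\mathcal R(l,x))\|\le\min\{(1+C_M\eta)\,l\,\mu(x),\ 2\bar\mu\eta\}.$$

Use the first bound for $l\le\sqrt\eta$ and the second otherwise. By (28), the $d_M$-Lipschitz constant of $\zeta$ is at most $1+o(1)$ as $\eta\to0$. That of $\eta w_{\mathbf I_3-J}$ is $O(\eta)$. Hence (27) holds for small $\eta$, which is now fixed.

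*Motion of the axis.* Let $0<\theta(0)<\pi$. The axis $u(t)$ is parallel to $e^{\eta tJ}u(0)$. In the chosen basis,

$$e^{sJ}u(0)=(P(s),P'(s),P''(s))^\top$$

for a nonzero polynomial $P$ of degree at most two. If $s$ is at distance at least $L$ from all complex roots of $P$, then $|P'/P|\le2/L$ and $|P''/P|\le2/L^2$. The excluded real $s$ have total length at most $4L$. Thus there is an $L$, independent of $u(0)$, such that $\chi(u(t))\ge(1-\delta)\bar\mu$ outside a set of times of length at most $4L/\eta$.

*Motion of the angle.* Since $u^\top Ju=u_1u_2+u_2u_3\le1/\sqrt2$,

$$-\dot\theta\ge\tfrac\eta4\sin\theta+(1-\delta)k\,\chi(u)f(\pi-\theta).$$

The first term shows that $\theta$ decreases to zero. The second shows that $\phi=\pi-\theta$ satisfies

$$\phi(t)\ge\min\{\eta,\ \phi(0)e^{\Lambda(t-4L/\eta)}\}.$$

Once $\phi\ge\eta$, the first term brings $\theta$ below $\rho$ within a fixed time. So only initial errors with $\phi(0)\le Ce^{-\Lambda T}$ contribute to $p(T)$, and (4) proves (ii).

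(iii) Here $u^\top w=g\sin\theta\,\mu(u)^2$. This is nonnegative and vanishes at $\theta=\pi$. For $0<\theta(0)<\pi$, the angle is therefore nonincreasing, and it stays positive by uniqueness of solutions. Comparing $\mathcal R(\theta,u)$ with $\mathcal R(\pi,u)$ in (27) gives

$$\frac{d}{dt}(\pi-\theta)=u^\top w\le k\,\mu(u)(\pi-\theta).$$

Also $\dot r=-\frac g2\bar Mr$, so

$$\frac d{dt}\,u^\top\bar Mu=-g\big(\|\bar Mu\|^2-(u^\top\bar Mu)^2\big)\le0.$$

Thus $\theta(T)>\rho$ whenever $k\mu(u(0))\le\Lambda$ and $0<\pi-\theta(0)<(\pi-\rho)e^{-\Lambda T}$. These axes have positive measure, so (4) proves (iii). ∎

## V. Numerical Examples

The values below come from the preceding formulas. Take the performance function of [9], with $\xi_0=1.2$, $\xi_\infty=0.05$ and $\ell=3$. Table I evaluates (19) and (20) for exact measurements and constant sensitivity.

**Table I. Best possible performance of a memoryless semi-direct filter.**

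| $k$ (1/s) | 1 | 10 | 32 | 100 |
|---|---|---|---|---|
| Optimal radius $\alpha^*$ | 86.4° | 165.7° | 178.1° | 179.99° |
| Smallest fraction of initial errors lost | 0.838 | 0.158 | 0.021 | $1.6\times10^{-4}$ |

The passive filter with gain 32 therefore covers the 178° initial error used in [9]. At sensitivity 10, every memoryless filter fails on more than 15% of initial errors.

The comparison filter in [9] is (25) with $k=h=k_1$. For $k_1=10$ and $k_1=100$, the conditions of Theorem 2(iii) hold. For a body at rest with exact sensors, these two filters are thus optimal among all causal filters of their respective sensitivities.

Finally, take the reference vectors of [9], with the third normalized and weights $1.4$, $1.4$ and $0.2$. The eigenvalues of $\bar M$ are approximately $0.792$, $2.408$ and $2.8$. Scalar dynamic gains cannot exceed the capture exponent $0.63k$, whereas the filters (29) approach $1.18k$.

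## VI. Conclusion

At a given Euclidean sensitivity, the time-scheduled passive filter maximizes the measure of the guaranteed set among memoryless semi-direct filters, including under bounded measurement errors. With memory and exact attitude measurements, a scalar equation gives an upper bound that is sharp for an exact gyro. For memoryless direct filters with exact anisotropic measurements, redirecting the correction gives a better capture exponent than any nonnegative scalar dynamic gain.

The exact optimum for filters with memory under unknown bias or noise is not determined here, nor is the finite-time optimum for anisotropic sensors. Filters that switch discontinuously with the measurement, or reset the estimate to it, lie outside the classes considered.

## Appendix A: Proof of Lemma 1

The quaternions $q\bar q'$ and $\bar q'q$ both have real part $\cos\psi$. Write $\bar q'q=e^{\psi a'}$ with $\|a'\|=1$. By (6),

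$$\frac d{dt}\cos\psi=\tfrac12\mathrm{Re}\big((\omega-\omega')q\bar q'\big)-\tfrac12\mathrm{Re}\big((U-U')\bar q'q\big).$$

Dividing by $-\sin\psi$ gives

$$\dot\psi=\tfrac12a^\top(\omega-\omega')-\tfrac12a'^\top(U-U'),$$

which proves (11).

The rotations in (12) have lifts $p=e^{na/2}q$ and $p'=e^{-na/2}q'$. Since $p\bar p'=e^{(\psi+n)a}$, equation (12) follows from (5).

For (13), let $q=e^{\theta u/2}$. Choose a lift $p$ of $N\mathcal R(\theta,u)$ whose component $x$ along $q$ is at least $\cos(\epsilon/2)$. Let $y$ be its component along the orthogonal unit quaternion $uq$. The map $m$ equals twice the product of the scalar and vector parts of $p$, so

$$u^\top m(N\mathcal R(\theta,u))=(x^2-y^2)\sin\theta+2xy\cos\theta.$$

From $x^2+y^2\le1$ and $\epsilon<\pi/2$, one obtains

$$x^2-y^2\ge2x^2-1\ge\cos\epsilon,\qquad 2x|y|\le2x\sqrt{1-x^2}\le\sin\epsilon.$$

This proves (13). ∎

## Appendix B: Proof of Lemma 2

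(i) It suffices to work on a compact interval $[0,T]$ on which $\vartheta=\vartheta_\alpha$ is positive. Put

$$y=\psi/\vartheta,\qquad D(t)=\int_0^t\max\{-\dot y,0\}\,ds.$$

Fix $s\le t$ and let $\lambda=\max\{y(s),1\}$. Since $y(0)\ge1$, one has $y(t)\ge\lambda-D(t)$ and $1-y(s)\le D(t)$. Moreover,

$$\sin\psi(s)\le\lambda\sin\vartheta(s)+\pi D(t).$$

If $y(s)\ge1$, this holds because $\sin x/x$ decreases on $(0,\pi]$. If $y(s)<1$, it holds because $|\psi(s)-\vartheta(s)|\le\pi D(t)$. Consequently,

$$y(t)\sin\vartheta(s)-\sin\psi(s)\ge-(1+\pi)D(t)\qquad(s\le t).$$

Now (22) and (23) give

$$\vartheta\dot y=\dot\psi-y\dot\vartheta\ge-(1+\pi)\Big(k(t)+\int_0^th(t,s)\,ds\Big)D(t).$$

Hence $\dot D\le CD$ on $[0,T]$, with $D(0)=0$. By Gronwall's inequality $D\equiv0$, so $y\ge1$.

(ii) Write $F_c(\mathcal R(\theta,u))=f(\theta)u$. Let $Y=\mathcal R(\theta,u)$, $Y'=\mathcal R(\theta',u')$ and $x=u^\top u'$. Then $d(Y,Y')^2-\|F_c(Y)-F_c(Y')\|^2$ equals

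$$4-4\Big(\cos\tfrac\theta2\cos\tfrac{\theta'}2+x\sin\tfrac\theta2\sin\tfrac{\theta'}2\Big)^2-f(\theta)^2-f(\theta')^2+2xf(\theta)f(\theta').$$

This is concave in $x$, so it suffices to check $x=\pm1$. The two conditions are

$$f(\theta)+f(\theta')\le2\sin\tfrac{\theta+\theta'}2,\qquad|f(\theta)-f(\theta')|\le2\sin\tfrac{|\theta-\theta'|}2.$$

The first follows from $0\le f(\theta)\le\sin\theta$. The second holds for the sine and is preserved by taking minima. For the other function in the minimum, the increment is $l\sin c/c$ with $l\le\min\{c,|\theta-\theta'|\}$. Monotonicity of $\sin x/x$ gives

$$l\,\frac{\sin c}{c}\le2\sin\frac l2\le2\sin\frac{|\theta-\theta'|}2.\qquad∎$$

## Appendix C: Proof of Corollary 1(iii)

Use the original coordinates (9), in which $W$ is time-invariant and

$$\frac d{dt}\|\tilde R\|_I=-\tfrac12m(\tilde R)^\top W(\tilde R).$$

Suppose equality holds in (21) along a sequence $t\downarrow0$. The derivatives at zero then agree with those of the passive filter. Invariance of $\nu$ under transposition gives

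$$k\int\|m\|^2d\nu=\int m^\top W\,d\nu=\tfrac12\int m(Y)^\top\big(W(Y)-W(Y^\top)\big)\,d\nu(Y).$$

By (3), $\|W(Y)-W(Y^\top)\|\le2k\|m(Y)\|$. Equality and continuity force

$$W(Y)-W(Y^\top)=2k\,m(Y)\quad\text{for all }Y.$$

Put $H=W-km$. Let $Y=\mathcal R(\theta,u)$, with $0<\theta<\pi$, be a point where $W$ is differentiable. Almost every point is of this kind, by Rademacher's theorem. The functions

$$Z\mapsto k^2d(Z,Y^\top)^2-\|W(Z)-W(Y^\top)\|^2,$$

$$Z\mapsto k^2d(Z,Y^\top)^2-k^2\|m(Z)-m(Y^\top)\|^2$$

are nonnegative and vanish at $Z=Y$. Their differentials therefore vanish there. Subtracting them gives $m(Y)^\top dH(Y)=0$. Thus $u^\top dH=0$ almost everywhere.

In the coordinates $(\theta,u)$, the Lipschitz function $u^\top H$ has zero $\theta$-derivative almost everywhere. Since $H(\mathbf I_3)=0$, it vanishes identically. Differentiating it in a direction $v\perp u$ gives $v^\top H=-u^\top\partial_vH=0$ almost everywhere. Hence $H=0$ by continuity, and $W=km$. ∎

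## References

[1] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, no. 5, 2008.

[2] T. Lee, "Exponential stability of an attitude tracking control system on SO(3) for large-angle rotational maneuvers," *Syst. Control Lett.*, vol. 61, no. 1, 2012.

[3] D. E. Zlotnik and J. R. Forbes, "Nonlinear estimator design on the special orthogonal group using vector measurements directly," *IEEE Trans. Autom. Control*, vol. 62, no. 1, 2017.

[4] S. Berkane and A. Tayebi, "On the design of attitude observers on the special orthogonal group SO(3)," arXiv:1606.06208.

[5] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, no. 1, 2000.

[6] T.-H. Wu and T. Lee, "Hybrid attitude observer on SO(3) with global asymptotic stability," arXiv:1509.01754.

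[7] B. Christopherson and F. Jafari, "Brockett openness profiles and gain-limited feedback stabilization," arXiv:2602.17847.

[8] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, 2008.

[9] H. A. Hashim, L. J. Brown, and K. McIsaac, "Guaranteed performance of nonlinear attitude filters on the special orthogonal group SO(3)," *IEEE Access*, vol. 7, pp. 3731–3745, 2019; arXiv:1812.09398.

[10] E. Schmidt, "Die Brunn-Minkowskische Ungleichung und ihr Spiegelbild sowie die isoperimetrische Eigenschaft der Kugel in der euklidischen und nichteuklidischen Geometrie, I, II," *Math. Nachr.*, vols. 1–2, 1948–1949.

[11] K. J. Böröczky and Á. Sagmeister, "The isodiametric problem on the sphere and in the hyperbolic space," *Acta Math. Hungar.*, vol. 160, 2020; arXiv:1812.09753.

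[12] K. Morgenthal, "Über einen Vergleichssatz," *Z. Anal. Anwend.*, vol. 4, no. 6, pp. 513–523, 1985.
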